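# Cost Sharing under Capacities: Stochastic and Rent-or-Buy Survivable Network Design with Constant Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study survivable network design when the demands are not known in advance. Edges may be bought now, or at an inflated price after a random set of terminal pairs has been revealed. Each revealed pair must then be joined by $k$ edge-disjoint paths. The rent-or-buy problem is a special case. For $k=1$, strict cost shares give constant-factor approximations for these problems. For larger $k$ in general graphs, the published cost shares lose factors that grow with both $k$ and the size of the graph.

We remove both dependences, at the price of constant congestion. Our algorithm may install up to 25 copies of an edge, paying for each. Its expected cost is within an absolute constant of the best solution that uses each edge at most once. This holds for every graph, every $k$, and every distribution given by a sampler, with arbitrary correlations between pairs. The running time is polynomial in the graph size and the inflation factor.

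With the same congestion, requirements that vary between $1$ and $k$ give ratio $O(\log k)$, and $O(\sqrt{\log k})$ for rent-or-buy. The analysis uses cost shares that are strict in an amortized sense, derived from a clustering algorithm that measures distance by minimum-cost flows. We do not obtain a constant ratio without congestion.

## 1 Introduction

In the *two-stage stochastic survivable network design* problem we are given an undirected multigraph $G=(V,E)$ with rational costs $c_e\ge 0$, an inflation factor $\sigma\ge 1$, and a sampler for a distribution over *scenarios*. A scenario $\omega$ is a set of vertex pairs $p$, each with an integer requirement $r_p$ from a known range $[r_{\min},r_{\max}]$, where $r_{\min}\ge1$. We first buy a set $F$ of edges. A scenario $\omega$ is then drawn, and we buy a set $F_\omega$ so that $F\cup F_\omega$ contains $r_p$ edge-disjoint paths for each $p\in\omega$. The goal is to minimize
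$$c(F)+\sigma\,\mathbb E[c(F_\omega)].$$
We assume that $G$ itself satisfies every scenario, and write OPT for the optimal cost.

In the *rent-or-buy* version, the pairs are listed explicitly, with weights $w_p\ge0$. We buy a set $F$ for everyone and rent a set $F_p$ for the use of pair $p$ alone, at total cost $c(F)+\sum_p w_p\,c(F_p)$. When all requirements are 1, this is the multicommodity rent-or-buy problem.

Gupta, Kumar, Pál and Roughgarden [12] introduced *strict cost shares* for that problem. They showed that such shares justify a simple plan: build a network for a random sample of the pairs, then augment it for the others. Since offline survivable network design has a 2-approximation [15], it is natural to ask whether this plan gives a constant ratio for higher connectivity too.

The obstacle is capacity. If an edge can be installed any number of times, then $k$ copies of a Steiner forest do well for a common requirement $k$. When only a few copies are available, a terminal may have to spread its connectivity over many routes that lead to different places. Shortest-path distance, on which the cost shares for Steiner forest rely, then says little about the cost of serving it.

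**Our Results:** Let $25G$ be the multigraph with 25 copies of each edge $e$ of $G$, each costing $c_e$. A solution *with congestion 25* is a solution in $25G$. We always compare it with the optimum in $G$.

**Theorem 1.1** *Suppose all requirements lie in $[k,5k/4]$ for some integer $k\geq 1$. There is a randomized algorithm for the two-stage problem that returns a solution with congestion 25 and expected cost $O(\mathrm{OPT})$. The hidden constant is absolute. The algorithm draws at most $2\lceil\sigma\rceil$ samples and runs in time polynomial in $\sigma$ and the input size.*

**Theorem 1.2** *For arbitrary requirements, let $L=1+\log(r_{\max}/r_{\min})$. With congestion 25, the two-stage problem has a randomized $O(L)$-approximation, in time polynomial in $\sigma$ and the input size. With congestion 25, the rent-or-buy problem has a randomized polynomial-time $O(\sqrt L)$-approximation.*

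The clustering algorithm behind these results also works online.

**Theorem 1.3** *Suppose $h\ge2$ pairs with a common requirement $k$ arrive in adversarial order, and each must be served on arrival. There is a deterministic polynomial-time online algorithm with congestion 25 whose cost is $O(\log h)$ times the offline optimum in $G$.*

This ratio is optimal up to a constant factor, already for $k=1$ [14].

All three theorems are bicriteria results, and they fall short of a constant ratio with no duplicated edges. For $k\le25$, Theorems 1.1 and 1.3 say little beyond what is known for Steiner forest. Their content is that neither the ratio nor the congestion grows with $k$. The constants in the ratios are large, and we have not optimized them.

**Related Work:** The ratio of 12 for multicommodity rent-or-buy in [12] was improved by Becchetti et al. [2] and Fleischer et al. [7]. Gupta, Pál, Ravi and Sinha [13] carried strict cost shares over to stochastic optimization. Correlated scenarios are harder than independent pairs, and constant ratios for them, with $k=1$, are due to Gupta and Kumar [10, 11].

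The closest work on higher connectivity is by Gupta, Krishnaswamy and Ravi [9]. They give a randomized $\tilde O(r_{\max}\log^3|V|)$-competitive online algorithm. From it they derive strict cost shares, and hence algorithms for rent-or-buy and for independent arrivals. They obtain constant ratios for the latter problems in complete graphs with metric costs. Their solutions have no congestion, so their guarantees and ours are incomparable. We know of no earlier ratio for general graphs that is independent of both $k$ and $|V|$, even with constant congestion.

Several ideas below are borrowed. Charging a terminal when it is alone in its cluster comes from [12]. Keeping a pair active for a time set by its own length comes from Könemann et al. [16]. Gupta and Kumar [11] use the contraction of finished clusters, a potential based on widths, and an analysis that shrinks an optimal forest as clusters merge. Stopping an incremental process at a random time is the online-to-batch conversion of learning theory (see [5]).

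Our contribution is to make these tools respect capacities. We cluster sets of terminals by flows, and we compare the clustering with a random forest that uses each edge only rarely.

## 2 Approximation via Amortized Cost Sharing

This section reduces Theorem 1.1 to the existence of suitable cost shares. Sections 3 and 4 construct them.

### 2.1 Some Definitions

A *network* is a multigraph $G$ with rational costs $c\ge0$ and capacities $u\ge0$. For Theorem 1.1 we will take $u_e=1/k$. Given a set $\mathcal D$ of pairs, define
$$\mathrm{LP}(\mathcal D)=\min\{c\cdot z:\ 0\le z\le u,\ \ z(\delta(S))\ge1\text{ for all }S\text{ separating a pair of }\mathcal D\}.$$
We only consider sets $\mathcal D$ for which this program is feasible. Throughout, we fix
$$\theta=1/9,\qquad \tau=1/20.$$

All partitions are partitions of $V$, and their parts are called *classes*. The network $G/\mathcal P$ is obtained by contracting each class of $\mathcal P$. A set $S\subseteq V$ *respects* $\mathcal P$ if it is a union of classes. We write $\mathcal B\vee\mathcal P$ for the finest common coarsening of $\mathcal B$ and $\mathcal P$. A set respects $\mathcal B\vee\mathcal P$ exactly when it respects both.

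The cost of connecting the classes of $\mathcal P$, given those of $\mathcal B$, is
$$\mathrm{conn}(\mathcal P\mid\mathcal B)=\min\{c\cdot y:\ 0\le y\le u,\ \ y(\delta(S))\ge\tau\text{ for all }S\text{ respecting }\mathcal B\text{ but not }\mathcal P\}.$$
We write $\mathrm{conn}(\mathcal P)$ when $\mathcal B$ consists of singletons. The coordinatewise maximum of two vectors that obey the capacities also obeys them. Hence
$$\mathrm{conn}(\mathcal B\vee\mathcal P)\le\mathrm{conn}(\mathcal B)+\mathrm{conn}(\mathcal P\mid\mathcal B).\tag{2.1}$$
This is why congestion does not accumulate as we combine solutions.

For each $\mathcal D$, fix an optimal solution $z$ of $\mathrm{LP}(\mathcal D)$. Let $\mathcal B(\mathcal D)$ be the partition in which two vertices share a class when every cut between them has $z$-value at least $\tau$. Then $\mathrm{conn}(\mathcal B(\mathcal D))\le\mathrm{LP}(\mathcal D)$.

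**Definition 2.1** A *clustering algorithm* is a deterministic algorithm that maps a set $\mathcal D$ of pairs to a partition $\mathcal P(\mathcal D)$ in which each pair lies inside a class.

**Definition 2.2** A clustering algorithm is *amortized $(\alpha,\beta)$-strict* if there are cost shares $\chi(\mathcal D,\mathcal D')\ge0$, for $\mathcal D'\subseteq\mathcal D$, and potentials $\Psi_{\mathcal D}(\mathcal B)\ge0$ with the following properties.

1. If $\mathcal D_1,\dots,\mathcal D_q$ are disjoint subsets of $\mathcal D$, then $\sum_i\chi(\mathcal D,\mathcal D_i)\le\alpha\,\mathrm{LP}(\mathcal D)$.
2. $\Psi_{\mathcal D}(\mathcal B(\mathcal D))\le\alpha\,\mathrm{LP}(\mathcal D)$.
3. For all $\mathcal D_0\subseteq\mathcal D$ and every partition $\mathcal B$, writing $\mathcal P=\mathcal P(\mathcal D)$,
$$\mathrm{conn}(\mathcal P\mid\mathcal B)\le\beta\big[\chi(\mathcal D,\mathcal D\setminus\mathcal D_0)+\Psi_{\mathcal D_0}(\mathcal B)-\Psi_{\mathcal D_0}(\mathcal B\vee\mathcal P)\big].$$

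Under the strictness of [12], the share of a new pair must cover its whole augmentation. Property 3 lets new pairs also draw on a fund that belongs to the old pairs. By Property 2, this fund starts small.

### 2.2 The Algorithm

The following steps work in any network. They take an integer parameter $m\ge1$.

- **A1.** Draw $m$ scenarios, let $\mathcal D_0$ be their union, and set $\mathcal B_0=\mathcal B(\mathcal D_0)$.
- **A2.** Choose $I$ uniformly from $\{0,\dots,m-1\}$. For $i=1,\dots,I$, draw a scenario $\omega_i$ and set $\mathcal B_i=\mathcal B_{i-1}\vee\mathcal P(\mathcal D_0\cup\omega_i)$. Let $\mathcal B=\mathcal B_I$.

For Theorem 1.1, set $u_e=1/k$, $m=\lceil\sigma\rceil$ and $K=\lfloor5k/4\rfloor$, and continue as follows.

- **A3.** Buy a subgraph $F$ of $25G$ in which any two vertices of a class of $\mathcal B$ are $K$-edge-connected.
- **A4.** When $\omega$ is revealed, find a subgraph of $25G/\mathcal B$ that $K$-edge-connects its pairs. Buy those of its edges that are not in $F$.

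Both purchases use Jain's algorithm [15]. Given integer pairwise requirements in a multigraph, it finds in polynomial time a feasible subgraph that costs at most twice the optimum of the cut relaxation with variables in $[0,1]$.

The result is feasible. A cut that separates a pair of $\omega$ either splits a class of $\mathcal B$ or respects $\mathcal B$. It gets $K$ edges from Step A3 in the first case and from Step A4 in the second.

### 2.3 Proof of Performance Guarantee

**Theorem 2.3** *Suppose the clustering algorithm is amortized $(\alpha,\beta)$-strict. Let $\Lambda$ be the expected value of $\mathrm{LP}$ on the union of $m+1$ independent scenarios. For the partition $\mathcal B$ of Step A2 and a fresh scenario $\omega$,*
$$\mathbb E[\mathrm{conn}(\mathcal B)]\le(1+2\alpha\beta)\Lambda,\qquad \mathbb E[\mathrm{conn}(\mathcal P(\mathcal D_0\cup\omega)\mid\mathcal B)]\le\frac{2\alpha\beta\Lambda}{m}.$$

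*Proof.* Continue Step A2 up to $i=m$, and put $\kappa_i=\mathrm{conn}(\mathcal P(\mathcal D_0\cup\omega_i)\mid\mathcal B_{i-1})$.

The set $\mathcal D_0\cup\omega_i$ is the union of $m+1$ independent scenarios. For each of them, consider the pairs that occur in no other. These $m+1$ sets are disjoint, and the one for $\omega_i$ is $\omega_i\setminus\mathcal D_0$. By symmetry and Property 1,
$$\mathbb E[\chi(\mathcal D_0\cup\omega_i,\ \omega_i\setminus\mathcal D_0)]\le\frac{\alpha\Lambda}{m+1}.$$
Now sum Property 3 over $i$. The potentials telescope, and Property 2 bounds the first of them. Since $\mathbb E[\mathrm{LP}(\mathcal D_0)]\le\Lambda$, we get
$$\sum_{i=1}^m\mathbb E[\kappa_i]\le2\alpha\beta\Lambda.$$

The first claim follows from (2.1). For the second, $\omega$ can play the role of $\omega_{I+1}$. The index $I$ is uniform and independent of all the scenarios, so the expectation in question equals $\frac1m\sum_i\mathbb E[\kappa_i]$. ∎

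*Proof of Theorem 1.1.* Theorem 3.3 below gives a polynomial-time clustering algorithm with $\alpha,\beta=O(1)$.

Take the optimal first-stage edges, together with the optimal second-stage edges for $m+1$ scenarios. Giving each of these edges value $1/k$ is feasible for the union of those scenarios. Since $m+1\le3\sigma$, we have $\Lambda\le3\,\mathrm{OPT}/k$.

Next let $y$ attain one of the quantities $\mathrm{conn}$ in Theorem 2.3. Give each of the 25 copies of $e$ the value $ky_e\le1$. Every cut constrained in that quantity gets value at least $25k\tau\ge K$. So Jain's algorithm pays at most $50k\,(c\cdot y)$ in the corresponding step.

By Theorem 2.3, Step A3 has expected cost $O(\mathrm{OPT})$. Step A4 has expected cost $O(\mathrm{OPT}/m)$ before inflation, and $\sigma\le m$. ∎

## 3 The Clustering Algorithm and Cost Shares

### 3.1 Motivation

For Steiner forest one merges two clusters when they are close. With capacities, a cluster may be able to send a large, cheap flow to all the other clusters together, but only a tiny flow to any one of them. We therefore look at many clusters at once. If each can cheaply reach the rest, then some subfamily is well connected by short paths, and we merge it.

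A *packing* on a node set $\mathcal Q$ is a collection of weighted paths, each joining two distinct nodes of $\mathcal Q$. Its *load* on an edge is the total weight of the paths using that edge. We also view a packing as a weighted graph on $\mathcal Q$, with one edge for each path. We use three classical facts, in their versions for rational weights.

**Fact 3.1**

- **(a)** (Lovász [17], Cherkassky [6].) Suppose every cut separating one node of $\mathcal Q$ from all its other nodes has $y$-value at least $\lambda$. Then there is a packing on $\mathcal Q$ with load at most $y$ and total weight at least $\lambda|\mathcal Q|/2$. It can be found by linear programming.
- **(b)** (Mader [18].) A weighted graph on $n\geq 1$ nodes with total weight greater than $\lambda(n-1)$ has a $\lambda$-edge-connected induced subgraph on at least two nodes. It can be found by repeatedly splitting along cuts of weight less than $\lambda$.
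- **(c)** (Mader [18], Nagamochi and Ibaraki [19].) In a $\lambda$-edge-connected weighted graph on $n$ nodes, the weights can be lowered to a total of at most $\lambda(n-1)$ while keeping the graph $\lambda$-edge-connected.

### 3.2 The Algorithm Cluster and the Cost Shares χ

All flows below obey the capacities $u$. The *width* of a pair is the minimum cost of a flow of value $\theta$ between its ends in $G$.

Let $\Delta$ be a common denominator of $\theta$, the costs and the capacities. In every contraction of $G$, the cost of a minimum-cost flow of value $\theta$ is a multiple of $1/\Delta^2$. Define the scales
$$\rho_j=\frac{100^j}{2\Delta^2}\qquad(j\ge0).$$
In particular, such a flow of cost at most $\rho_0$ has cost zero.

Every pair is *0-active*. For $j\ge1$, a pair is *$j$-active* if its width exceeds $\rho_{j-1}$. A class is *$j$-active* for $\mathcal D$ if it contains an end of a $j$-active pair of $\mathcal D$.

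A *$j$-core* of a partition $\mathcal P$ is a family $\mathcal Q$ of at least two $j$-active classes with the following property. In $G/\mathcal P$, each member can send a flow of value $\theta$ to the set of other members at cost at most $\rho_j$. These flows need not be simultaneous.

**Lemma 3.2** *One can decide in polynomial time whether a $j$-core exists. If one does, one can find a family $\mathcal Q'$ of at least two $j$-active classes and a $\tau$-edge-connected packing on $\mathcal Q'$ in $G/\mathcal P$, with load at most $u$. Its paths have length at most $180\rho_j$, and length zero if $j=0$.*

*Proof.* Start with all $j$-active classes. Repeatedly discard a class that cannot send the required flow to the remaining ones. No member of a core is ever discarded, so we end with either nothing or a core $\mathcal Q$.

Let $y\le u$ be the coordinatewise maximum of the minimum-cost flows of the members of $\mathcal Q$. Then $c\cdot y\le\rho_j|\mathcal Q|$, and $c\cdot y=0$ if $j=0$. Fact 3.1(a) gives a packing of weight at least $|\mathcal Q|/18$ and load at most $y$.

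The paths longer than $180\rho_j$ have total weight at most $|\mathcal Q|/180$. Deleting them leaves weight at least $|\mathcal Q|/20>\tau(|\mathcal Q|-1)$. Now apply Fact 3.1(b). ∎

**The Algorithm Cluster:** Begin with the partition into singletons. Perform steps $j=0,1,2,\dots$ for as long as some pair is $j$-active. In step $j$, while the current partition has a $j$-core, find a family $\mathcal Q'$ by Lemma 3.2 and *merge* it into one class. Ties are broken by a fixed rule, so the run depends only on the network and the set $\mathcal D$.

Every width is at most $c\cdot u$, so there are polynomially many steps. If $j$ is the last step in which a pair is active, its width is at most $\rho_j$. Its ends share a class after that step, since otherwise their two classes would form a $j$-core. Thus Cluster is a clustering algorithm.

**The Cost Shares χ:** Consider a merge in step $j\ge1$ of the run on $\mathcal D$, and one of the classes $C$ being merged. Call $C$ *private to $\mathcal D'$* if every $j$-active pair of $\mathcal D$ with an end in $C$ belongs to $\mathcal D'$. The share $\chi(\mathcal D,\mathcal D')$ collects $\rho_j$ for each such class, over all merges.

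**The Potential Ψ:** Define
$$\Psi_{\mathcal D}(\mathcal B)=\sum_{j\ge1}\rho_j\cdot\#\{\text{classes of }\mathcal B\text{ that are }j\text{-active for }\mathcal D\}.$$
No term of this sum increases when classes are merged.

**Theorem 3.3** *There is an absolute constant $\alpha$ such that, in every network, Cluster is amortized $(\alpha,9)$-strict.*

## 4 Proof of Theorem 3.3

We verify the three properties of Definition 2.2 in reverse order.

### 4.1 Paying for an Augmentation

Fix $\mathcal D_0\subseteq\mathcal D$ and $\mathcal B$, and replay the merges of Cluster on $\mathcal D$. At each moment, let $\mathcal B'$ be the join of $\mathcal B$ with the algorithm's current partition.

Consider the merge of a family $\mathcal Q'$ in step $j$, and suppose its members lie in $q$ distinct classes of $\mathcal B'$. Identify the members that share a class of $\mathcal B'$. The packing from Lemma 3.2 becomes a $\tau$-edge-connected weighted graph on $q$ nodes. By Fact 3.1(c), we can lower its total weight to at most $\tau(q-1)$.

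The load of the reduced packing obeys the capacities. It has value at least $\tau$ on every cut that respects $\mathcal B'$ before this merge but not after it. Its cost is zero if $j=0$, and otherwise at most
$$\tau(q-1)\cdot180\rho_j=9\rho_j(q-1).$$

Suppose $j\ge1$, and let $a$ members of $\mathcal Q'$ be private to $\mathcal D\setminus\mathcal D_0$. Every other member is $j$-active for $\mathcal D_0$. Hence so are at least $q-a$ of the $q$ classes of $\mathcal B'$, and the merge lowers $\Psi_{\mathcal D_0}(\mathcal B')$ by at least $\rho_j(q-a-1)$. It also adds $a\rho_j$ to $\chi(\mathcal D,\mathcal D\setminus\mathcal D_0)$. The drop and the share together are therefore at least $\rho_j(q-1)$.

Take the coordinatewise maximum of these loads over all merges. A cut that respects $\mathcal B$ but not $\mathcal P(\mathcal D)$ stops respecting $\mathcal B'$ at some merge, so it gets value at least $\tau$. Summing the costs proves Property 3 with $\beta=9$.

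### 4.2 A Random Forest

Fix $\mathcal D$, and let $z$ be the optimal solution that defines $\mathcal B(\mathcal D)$. For every cost vector $c'\ge0$, there is a Steiner forest for $\mathcal D$ of $c'$-cost at most $2c'\cdot z$ [1, 8]. By the separating hyperplane theorem (see [4]), there is a random Steiner forest $T$ for $\mathcal D$ with
$$\Pr[e\in T]\le2z_e\quad\text{for all }e.\tag{4.1}$$
In particular, $\mathbb E[c(T)]\le2\,\mathrm{LP}(\mathcal D)$. We use $T$ only in the analysis.

For $j\ge1$, let $\ell_j=\rho_{j-1}/(2\theta)$, which is a fixed multiple of $\rho_j$. Call a tree of $T$ *$j$-long* if its cost exceeds $\ell_j$, and let $b_j$ be the number of such trees. The $\ell_j$ grow geometrically, so
$$\sum_{j\ge1}\ell_jb_j\le2c(T).\tag{4.2}$$

**Lemma 4.1** *Let $j\ge1$. The path in $T$ between the ends of a $j$-active pair has length at most $\ell_j$ with probability less than $2/9$.*

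*Proof.* Suppose the probability is at least $2/9=2\theta$. Condition on this event, send $\theta$ units along the path, and take the expectation. By (4.1), the resulting flow has load at most $z\le u$. It costs at most $\theta\ell_j<\rho_{j-1}$, which is less than the width of the pair. ∎

Let $\mathcal P$ be a partition and $\mathcal N$ a family of its classes. Write $T/\mathcal P$ for the subgraph of $G/\mathcal P$ formed by the edges of $T$. A member of $\mathcal N$ is *$\ell$-crowded* if it is within distance $\ell$ of another member in $T/\mathcal P$.

**Lemma 4.2** *There is a packing on $\mathcal N$ in $G/\mathcal P$ with load at most $z$, paths of length at most $2\ell$, and total weight*
$$\tfrac14\,\mathbb E[\#\{\ell\text{-crowded members of }\mathcal N\}].$$

*Proof.* Fix $T$. In $T/\mathcal P$, grow a shortest-path forest whose roots are the members of $\mathcal N$. Call its trees *cells*.

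Let $C$ be crowded. Follow a path of length at most $\ell$ from $C$ to another member, and take the first edge that leaves the cell of $C$. This edge enters the cell of some $C'\ne C$. Together with the paths to the two roots, it forms a $C$–$C'$ path of length at most $\ell$. Call $C$ and $C'$ adjacent. Note that $C'$ is crowded too.

This graph on the crowded members has no isolated node. A minimal edge cover therefore partitions them into stars, each with at least two nodes. The paths of one star form a tree, in which any two of its members are within distance $2\ell$. Different stars use different cells, so their trees are edge-disjoint.

In each tree, list the members in depth-first order and join each to the next, cyclically. This gives one path for each crowded member and uses every edge at most twice.

Give each path weight $\Pr[T]/4$, and combine the paths over all $T$. By (4.1), the load is at most $z$. ∎

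### 4.3 The Initial Potential

Fix $j\ge1$. From each $j$-active class of $\mathcal B(\mathcal D)$, choose one end of a $j$-active pair. Let $n$ be the number of chosen vertices. Apply Lemma 4.2 to them in $G$ itself, with $\ell=c(E)$. A chosen vertex is then crowded exactly when it shares its tree of $T$ with another.

Any two chosen vertices are separated by a cut of $z$-value less than $\tau$. So the packing has no $\tau$-edge-connected subgraph on two or more nodes, and by Fact 3.1(b) its weight is at most $\tau n$. The expected number of crowded vertices is thus at most $4\tau n=n/5$.

By Lemma 4.1, the expected number of chosen vertices outside $j$-long trees is at most $2n/9$. The vertices in neither group lie in distinct $j$-long trees. Hence $\mathbb E[b_j]\ge n/2$. By (4.2),
$$\Psi_{\mathcal D}(\mathcal B(\mathcal D))\le2\sum_{j\ge1}\rho_j\,\mathbb E[b_j]=O(\mathrm{LP}(\mathcal D)).$$
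This is Property 2.

### 4.4 The Sum of the Shares

Let $\mathcal P_j$ be the partition after step $j$ of Cluster on $\mathcal D$. For $j\ge1$ put $M_j=|\mathcal P_{j-1}|-|\mathcal P_j|$, and let
$$W=\sum_{j\ge1}\rho_jM_j.$$
A merge of $q\ge2$ classes lowers the number of classes by $q-1\ge q/2$. Each merged class is active, so it is private to at most one of several disjoint sets of pairs. The shares in Property 1 therefore sum to at most $2W$. It remains to prove the following.

**Lemma 4.3** $W=O(\mathrm{LP}(\mathcal D))$.

The plan is to delete edges from $T$ as the algorithm runs, so that the deleted length pays for the merges.

#### 4.4.1 Important steps and good classes

Call step $j\ge1$ *important* if $M_j\ge36\sum_{i>j}M_i$. The other steps contribute at most
$$36\sum_iM_i\sum_{j<i}\rho_j\le\frac{36}{99}\,W$$
to $W$. So the important steps contribute at least $W/2$.

Let $\mathcal N_j$ consist of the classes of $\mathcal P_{j-1}$ that are not classes of the final partition, and let $n_j=|\mathcal N_j|\ge M_j$. Each member is merged in some step $i\ge j$. It is therefore $j$-active, and also $(j-1)$-active.

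For each class of $\mathcal P_j$ formed in step $j$, arrange its constituent classes of $\mathcal P_{j-1}$ in a cycle. The *partner* of a constituent is the next one on the cycle.

Given $T$, call $C\in\mathcal N_j$ *good* if all of the following hold:

- $C$ is merged in step $j$.
- $C$ is not $\ell_j$-crowded among $\mathcal N_j$ in $T/\mathcal P_{j-1}$.
- Both $C$ and its partner meet a $j$-long tree.

Let $g_j$ be the number of good classes.

**Claim 4.4** *If step $j$ is important, then $\mathbb E[g_j]\ge n_j/18$.*

*Proof.* At most $2\sum_{i>j}M_i\le n_j/18$ members fail the first condition.

For the second, take the packing of Lemma 4.2 on $\mathcal N_j$. Suppose it had a $\theta$-edge-connected subgraph on two or more nodes. Each of those nodes could send a flow of value $\theta$ to the others at cost at most $2\theta\ell_j=\rho_{j-1}$. They would form a $(j-1)$-core of $\mathcal P_{j-1}$, but no such core remains after step $j-1$. So the packing has weight at most $\theta n_j$, and in expectation at most $4n_j/9$ members are crowded.

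By Lemma 4.1, a class merged in step $j$ fails the third condition with probability at most $4/9$. Altogether,
$$\mathbb E[g_j]\ge\Big(1-\frac1{18}-\frac49-\frac49\Big)n_j=\frac{n_j}{18}.\qquad∎$$

#### 4.4.2 Shrinking the forest

**Claim 4.5** *For every outcome $T$, there are edge sets $T\supseteq T_1\supseteq T_2\supseteq\cdots$ with*
$$c(T_j)-c(T_{j+1})\ge\frac{\ell_j}{144}\Big(\frac{g_j}2-\frac{n_j}{72}-b_j\Big).$$

*Proof.* We keep $T_j$ inclusion-minimal subject to the following invariant.

> $(\mathrm I_j)$ For each tree $X$ of $T$, the members of $\mathcal N_j$ that meet $X$ lie in one component of $T_j/\mathcal P_{j-1}$.

The set $T$ satisfies $(\mathrm I_1)$, so we can choose $T_1$. Now suppose we have $T_j$.

By minimality, $T_j/\mathcal P_{j-1}$ is a forest whose leaves belong to $\mathcal N_j$. Its *break nodes* are the members of $\mathcal N_j$ and the nodes of degree at least three. They divide it into at most $2n_j$ paths, which we call *segments*. A segment is *heavy* if its length is at least $\ell_j/144$, and *light* otherwise. A *patch* is a connected component formed by the break nodes and the light segments.

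*Most good classes have a patch to themselves.* Suppose a good class $C$ shares its patch with another member of $\mathcal N_j$. The path between them is longer than $\ell_j$, so it has more than 144 light segments. Assign the first 72 of them to $C$. They lie at distance less than $\ell_j/2$ from $C$. Good classes are more than $\ell_j$ apart, so no segment is assigned twice. Hence at most $2n_j/72=n_j/36$ good classes share their patch in this way. Call the other good classes *isolated*.

*Merging makes heavy segments redundant.* The heavy segments form a forest on the patches. For each isolated class, add a *link* from its patch to the patch of its partner. No link is a loop, and the links touch at least $g_j-n_j/36$ patches. So they contain an acyclic subset $A$ with
$$|A|\ge g_j/2-n_j/72.$$

The classes at both ends of a link meet $j$-long trees. By $(\mathrm I_j)$, all these classes lie in at most $b_j$ components of the forest. Adding $A$ therefore lowers the number of components by at most $b_j$. Extend $A$ to a maximal acyclic set using heavy segments. At least $|A|-b_j$ heavy segments are left out, and we delete their edges from $T_j$.

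A class and its partner become one node in $G/\mathcal P_j$. So members of $\mathcal N_j$ that were connected before the deletion are still connected after it, once $\mathcal P_j$ is contracted. Every member of $\mathcal N_{j+1}$ is a union of members of $\mathcal N_j$. The remaining edges thus satisfy $(\mathrm I_{j+1})$, and we let $T_{j+1}$ be a minimal subset that does. ∎

*Proof of Lemma 4.3.* Sum Claim 4.5 over the important steps. The left-hand sides total at most $c(T)$. Take expectations, and apply Claim 4.4 and (4.2). This gives
$$\sum_{j\text{ important}}\frac{\ell_jn_j}{72}\le146\,\mathbb E[c(T)]\le292\,\mathrm{LP}(\mathcal D).$$
Since $n_j\ge M_j$ and $\ell_j$ is a fixed multiple of $\rho_j$, the left-hand side is $\Omega(W)$. ∎

This establishes Property 1 and completes the proof of Theorem 3.3.

## A Non-Uniform Requirements

We prove Theorem 1.2. Put $k_1=r_{\min}$ and $k_{a+1}=\lfloor5k_a/4\rfloor+1$. *Band $a$* consists of the requirements in $[k_a,5k_a/4]$. There are $L'=O(L)$ bands.

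**The two-stage problem.** Apply Theorem 1.1 to each band, and take the union of the resulting subgraphs of $25G$. The optimum for one band is at most OPT, so the expected cost is $O(L)\cdot\mathrm{OPT}$.

**Rent-or-buy.** We may assume $w_p\le1$. Otherwise, lower $w_p$ to 1 and, at the end, buy whatever $p$ would rent. Let $\sigma=\max\{1,\sum_pw_p\}$, which is polynomially bounded. Let the scenario be $\{p\}$ with probability $w_p/\sigma$, and empty with the remaining probability. This two-stage instance has the same objective.

To let the bands share their purchases, first solve
$$\min\Big\{c\cdot x+\sum_pw_p\,c\cdot y_p:\ \ x,y_p\ge0,\ \ x+y_p\le1,\ \ (x+y_p)(\delta(S))\ge r_p\text{ if }S\text{ separates }p\Big\}.$$
Let $B=c\cdot x$, and let $R_a$ be the sum of $w_p\,c\cdot y_p$ over band $a$. Then $B+\sum_aR_a\le\mathrm{OPT}$. Set $\mu=\lceil\sqrt{L'}\rceil$.

For band $a$, form a network by replacing each edge $e$ with two parallel edges:

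- $e'$, with capacity $x_e/k_a$ and discounted cost $c_e/\mu$;
- $e''$, with capacity $(1-x_e)/k_a$ and cost $c_e$.

Run Steps A1 and A2 in this network with $m=\lceil\mu\sigma\rceil$, ignoring pairs from other bands. Call the resulting partition $\mathcal B^a$.

For any sample, we get a feasible LP solution by putting $x_e/k_a$ on $e'$ and the largest sampled value of $y_{p,e}/k_a$ on $e''$. Also $(m+1)/\sigma\le3\mu$. So the quantities $\Lambda_a$ of Theorem 2.3 satisfy
$$\sum_ak_a\Lambda_a\le\sum_a\Big(\frac B\mu+3\mu R_a\Big)\le3\mu\,\mathrm{OPT}.\tag{A.1}$$

Let $Y_a$ attain $\mathrm{conn}(\mathcal B^a)$, and define
$$Z_e=x_e+\max_a\,k_aY_a(e'')\le1.$$
For every $a$ we have $Z_e\ge k_a\big(Y_a(e')+Y_a(e'')\big)$. Putting $Z_e$ on each of the 25 copies of $e$ thus gives every class of every $\mathcal B^a$ fractional connectivity at least $5k_a/4$.

A single call to Jain's algorithm now buys connectivity $\lfloor5k_a/4\rfloor$ for all these classes, at cost at most $50\,c\cdot Z$. By Theorem 2.3 and (A.1),
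$$\mathbb E[c\cdot Z]\le B+O\Big(\sum_ak_a\Lambda_a\Big)=O(\mu)\,\mathrm{OPT}.$$

A pair in band $a$ rents edges as in Step A4, using $\mathcal B^a$. True costs are at most $\mu$ times discounted costs. By Theorem 2.3, the expected total rent is at most
$$\sigma\sum_a50\,\mu k_a\cdot\frac{O(\Lambda_a)}m.$$
Since $\mu\sigma\le m$, this is $O(\mu)\,\mathrm{OPT}$ by (A.1). ∎

## B The Online Problem

We prove Theorem 1.3 by counting merges one scale at a time, as Berman and Coulston [3] do for Steiner forest.

**The algorithm.** Let $u_e=1/k$. Maintain a partition $\mathcal P_j$ for each of the polynomially many scales, initially into singletons. When a pair arrives, go through $j=0,1,2,\dots$. If $j\ge1$, first replace $\mathcal P_j$ by $\mathcal P_j\vee\mathcal P_{j-1}$. Then run step $j$ of Cluster on $\mathcal P_j$, using all pairs seen so far.

Whenever $q$ classes are merged, use Jain's algorithm to $k$-edge-connect them in $25G/\mathcal P_j$, where $\mathcal P_j$ is the partition just before the merge. By Lemma 3.2 and Fact 3.1(c), this costs $O(k\rho_j(q-1))$, and nothing if $j=0$. By induction, every class of every $\mathcal P_j$ is $k$-edge-connected in the bought graph. Hence each pair is served on arrival.

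**The analysis.** Fix $j\ge1$, and order the ends of the pairs by arrival. An end of a $j$-active pair is a *pioneer* if, once $\mathcal P_{j-1}$ has been updated for its arrival, its class there contains no earlier end of a $j$-active pair. Let $n_j$ be the number of pioneers. They are distinct vertices.

After the join with $\mathcal P_{j-1}$, only a pioneer can have increased the number of $j$-active classes of $\mathcal P_j$, and by at most one. Each merge of $q$ classes lowers that number by $q-1$. So scale $j$ costs $O(k\rho_jn_j)$ over the whole input.

Let $\mathcal D$ be the final set of pairs and $T$ its random forest. Apply Lemma 4.2 to the pioneers in $G$, with $\ell=\ell_j$. Suppose the packing had a $\theta$-edge-connected subgraph on two or more pioneers. Just after $\mathcal P_{j-1}$ was updated for the last of them, they would lie in at least two of its classes. Those classes would form a $(j-1)$-core, which is impossible. So in expectation at most $4n_j/9$ pioneers are crowded.

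By Lemma 4.1, in expectation at least $n_j/3$ pioneers are both uncrowded and the start of a path in $T$ longer than $\ell_j$. View edges as intervals. The initial portions of length $\ell_j/2$ of these paths are disjoint. Therefore
$$\frac{n_j\ell_j}6\le\mathbb E[c(T)]\le2\,\mathrm{LP}(\mathcal D),$$
and so $\rho_jn_j=O(\mathrm{LP}(\mathcal D))$.

In particular, $n_j=0$ once $\rho_j$ exceeds a constant multiple of $\mathrm{LP}(\mathcal D)$. Since $n_j\le2h$, the scales with $\rho_j\le\mathrm{LP}(\mathcal D)/h$ contribute $O(\mathrm{LP}(\mathcal D))$ in total to $\sum_j\rho_jn_j$. Only $O(\log h)$ other scales contribute. The total cost is thus $O(\log h)\cdot k\,\mathrm{LP}(\mathcal D)$, and $k\,\mathrm{LP}(\mathcal D)$ is at most the offline optimum in $G$. ∎
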